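# Smoothness-agnostic Black-box Optimization with Optimal Cumulative Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical bandit algorithms for cumulative regret usually take a local smoothness function $\phi(h)$ as input. Li, Wang, Cheng and Song allowed $\phi$ to be arbitrary and asked whether this input can be removed. We determine when it can. Given only the near-optimality dimension $d$, one anytime algorithm has regret $\widetilde O\big(n\min_H\{\phi(H)+(H^3/n)^{1/(d+2)}\}\big)$ for all convex $\phi$ simultaneously. For log-convex $\phi$ and non-vacuous $d$, this matches the best algorithm that knows $\phi$ up to logarithmic factors, although the optimal rates range from $n^{(d+1)/(d+2)}$ to almost $n$. When $d$ is also unknown, the algorithm attains a trade-off that we prove unimprovable for polynomial $\phi$. Without convexity, adaptation at a logarithmic price is possible if and only if $d=0$.

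## 1 Introduction

Hierarchical bandit algorithms maximize a noisy function by refining a partition of its domain. They typically rely on a bound $\phi(h)$ on how far the objective can fall inside the optimal node of level $h$. Most analyses take $\phi(h)=\nu\rho^h$. Li et al. (2021) observed that this excludes objectives as simple as $1+1/\ln x$, and introduced general functions $\phi$. Their algorithm VHCT must be given $\phi$, and they left the existence of a smoothness-agnostic algorithm open.

There is reason to expect a negative answer. Locatelli and Carpentier (2018) showed that no algorithm has optimal cumulative regret on two Hölder classes with different rates, because the exploration required by the rougher class is too expensive for the smoother one. Under general local smoothness the rates differ even at a fixed near-optimality dimension. At $d=0$, as we will see, the rate is $n^{1/2}$ for $\phi(h)\asymp\rho^h$ and $n^{4/5}$ for $\phi(h)\asymp1/h$. This leads to our question: **can one algorithm explore enough for every rough $\phi$ without paying for it when $\phi$ is smooth?**

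It can, because smoothness can be certified from data. If an algorithm finds more nodes above a value $\theta$ than the dimension permits to be near-optimal, then the whole optimal node on that level lies above $\theta$. With convexity, this one fact makes all the searches designed for rougher objectives cheap.

Our contributions are as follows.

- We introduce Certified Beam Search (CBS), an anytime algorithm that does not use $\phi$, and prove one regret bound for all convex $\phi$ (Theorem 3.1).
- Tuned to the correct $d$, CBS is minimax optimal up to logarithmic factors for all log-convex $\phi$ at once (Theorem 4.1). For polynomial $\phi$, its rate at every other dimension is the best one compatible with this guarantee (Theorem 4.2).
- For arbitrary decreasing $\phi$, the price of adaptation is polylogarithmic when $d=0$ and polynomial for every $d>0$ (Theorem 4.3).

**Related Works.** HOO (Bubeck et al., 2011), HCT (Azar et al., 2014) and VHCT need the smoothness. POO (Grill et al., 2015) and StroquOOL (Bartlett et al., 2019) do not, but their guarantees concern simple regret and geometric $\phi$.

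For cumulative regret, Slivkins (2011) and Bull (2015) estimate the variation of the objective inside nodes, under a quality condition. Locatelli and Carpentier (2018) adapt on Hölder classes given side information, such as the maximum value or the target rate. Hadiji (2019) found the admissible Hölder rates without side information. For geometric $\phi$, our exponents agree with those two papers. The new phenomenon concerns general $\phi$, where $d$ no longer determines the rate. Combes and Proutière (2014) give a smoothness-free bound in terms of increments of the objective. It covers a single logarithmic cusp, but requires unimodality on an interval.

We borrow level-by-level selection from Bartlett et al., and the schedule of longer and narrower stages from Hadiji. The lower bounds build on nested hard instances (Kleinberg et al., 2013) and on the two-class argument of Locatelli and Carpentier.

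## 2 Preliminaries

**Problem Formulation.** The objective $f:\mathcal X\to[0,1]$ attains its maximum $f^*$. In round $t$ the algorithm pulls $x_t$ and observes $r_t\in[0,1]$, whose conditional mean given the past and $x_t$ is $f(x_t)$. The expected cumulative regret is
$$R_n=\mathbb E\sum_{t=1}^n\big(f^*-f(x_t)\big).$$
An algorithm is *anytime* if it does not use $n$.

**Hierarchical Partitioning.** Level $0$ consists of the root $\mathcal X$, and each node splits into two disjoint children. Each node $P$ has a fixed representative $x_P\in P$. Our upper bounds hold on any such partition. Statements about minimax regret refer to the dyadic partition of $[0,1)$.

**General Local Smoothness.** A *profile* is a function $\phi:\{0,1,\dots\}\to(0,1]$ that decreases strictly to $0$. Put
$$\delta_h=\phi(h)-\phi(h+1),\qquad u(h)=f^*-\phi(h).$$
The profile is *convex* if $\delta_h$ is nonincreasing. It is *log-convex* if $\phi(h)/\phi(h+1)$ is nonincreasing, which implies convexity. The families $\rho^h$, $(h+1)^{-p}$ and $1/\ln(h+e)$ are log-convex.

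Following Li et al., we assume that for some maximizer, with $P_h^*$ the level-$h$ node containing it,
$$f(x)\ge u(h)\qquad\text{for all }h\ge0\text{ and }x\in P_h^*.\tag{GLS}$$

**Near-optimality Dimension.** A level-$h$ node is *near-optimal* if the supremum of $f$ on it is at least $u(h)$. Let $N_h$ be the number of such nodes. For $C\ge1$ and $d\ge0$, the class $\mathcal F(\phi,C,d)$ consists of the objectives satisfying (GLS) and
$$N_h\le C\phi(h)^{-d}\qquad\text{for all }h.$$
We write $R_n^*(\phi,C,d)$ for the minimax regret on this class, over algorithms that know $\phi,C,d$ and $n$.

For example, let $f(x)=g(|x-x^*|)$ on $[0,1)$, with $g$ continuous and strictly decreasing. Then $f\in\mathcal F(\phi,4,0)$ for $\phi(h)=g(0)-g(2^{-h})$. So the dimension can be known when nothing is known about the smoothness.

**Additional Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide constants, and $\widetilde O$ also hides powers of $\log n$.

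## 3 Certified Beam Search

**Definition 3.1 (Certificate).** A certificate of depth $L$, width $W$ and value $\theta$ is a set of $W$ nodes on a common level at most $L$, whose representatives satisfy $f(x_P)\ge\theta$.

These representatives lie in distinct level-$L$ nodes. If $\theta\ge u(L)$, all of those nodes are near-optimal. Hence
$$W>N_L\quad\Longrightarrow\quad u(L)>\theta.\tag{1}$$

When $\phi$ is convex, $u$ is concave, and (1) gives information on both sides of level $L$. Before level $L$, the function $u$ must climb quickly wherever it is far below $\theta$, so coarse estimates suffice there. After level $L$, nodes below $\theta$ are irrelevant. The following stopping threshold uses both facts.

**Definition 3.2 (Tolerance).** Given $\eta>0$ and a set $\mathcal T$ of *targets* $(L,\theta)$, let
$$\mathrm{tol}_j(U)=\max\Big\{\eta,\ \max_{(L,\theta)\in\mathcal T:\,L\ge j}\frac{\theta-U}{2L},\ \max_{(L,\theta)\in\mathcal T:\,L<j}\big(\theta-U+(j-L)\eta\big)\Big\}.$$

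> **Algorithm 1: Beam$(H,W,\eta,\mathcal T)$**
>
> Set $S_0=\{\mathcal X\}$ and $\theta=-\infty$. For $j=1,\dots,H$:
>
> 1. For each child $P$ of a node in $S_{j-1}$, pull $x_P$ afresh. After $T$ pulls with average $\widehat\mu$, set $\omega_P=\sqrt{\ell/T}$ and $U_P=\widehat\mu+\omega_P/2$. Stop as soon as $\omega_P\le\mathrm{tol}_j(U_P)$.
> 2. Let $S_j$ consist of the $W$ children with the largest $U_P$, or all of them if there are fewer.
> 3. If $|S_j|=W$, set $\theta\leftarrow\max\{\theta,\ \min_{P\in S_j}(U_P-\omega_P)\}$.
>
> Return $\theta$.

> **Algorithm 2: CBS$(\beta)$, with $0<\beta\le1/2$**
>
> For each epoch $m=2,4,8,\dots$:
>
> 1. Set $\ell=6\ln m$ and $B(H)=m(H^3/m)^\beta$. Let $\mathcal H$ be the set of $H\in\{1,2,4,\dots\}$ with $H^3\le m$. Set $\theta_H=-\infty$ for all $H\in\mathcal H$.
> 2. For each stage $s=1,2,4,\dots,m$ and each $H\in\mathcal H$ with $B(H)\le s$, perform the *run* $(s,H)$:
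> $$\varepsilon=B(H)/s,\qquad W=\lfloor s\varepsilon^2/H^3\rfloor,\qquad \mathcal T=\{(\min\{G,H\},\theta_G):G\in\mathcal H\},$$
> $$\theta_H\leftarrow\max\{\theta_H,\ \mathrm{Beam}(H,W,\varepsilon/H,\mathcal T)\}.$$
> 3. Take the representative with the largest final value of $U_P-\omega_P$ in this epoch, and pull it $\lceil\ell^2m\rceil$ times.

A run guesses that accuracy $\varepsilon$ is reached by level $H$. Under this guess, convexity makes the relevant decrements $\delta_h$ at least $\varepsilon/H$. Resolving them on $H$ levels takes about $WH^3/\varepsilon^2$ pulls, which explains the cube below.

**Theorem 3.1 (General Regret Bound).** *Let $f$ satisfy (GLS) with a convex profile $\phi$. For all $n\ge2$ and integers $J\ge1$, with $M=\max_{h<J}N_h$, CBS$(\beta)$ satisfies*
$$R_n\le c\,n\left\{\phi(J)+(\log n)^6\left[\Big(\frac{J^3}{n}\Big)^{\beta}+M\Big(\frac{J^3}{n}\Big)^{1-\beta}\right]\right\},$$
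*where $c$ is an absolute constant.*

The algorithm knows none of $\phi,J,M,n$. For each objective, the bound therefore holds with the best convex profile that the objective admits. The proof is in Appendix A.

## 4 The Price of Adaptation

### 4.1 Regret Bound Examples

Fix $d_0\ge0$ and define
$$\beta=\frac1{d_0+2},\qquad \kappa=\min\Big\{\beta,\frac{1-\beta}{d+1}\Big\},\qquad \Phi_n(\phi,\kappa)=n\min_{H\ge1}\Big\{\phi(H)+\Big(\frac{H^3}n\Big)^\kappa\Big\}.$$
If $d=d_0$, then $\kappa=1/(d+2)$.

**Theorem 4.1 (Free Adaptation).**

*(a) For every convex profile $\phi$, every $f\in\mathcal F(\phi,C,d)$ and every $n\ge2$, CBS$(\beta)$ satisfies, with an absolute constant $c$,*
$$R_n\le c\,n\min_{H\ge1}\big\{\phi(H)+C(\log n)^6(H^3/n)^\kappa\big\}.$$

*(b) Let $\phi$ be log-convex, with $\phi(0)\le1/2$ and $\phi(h)^{-d}=O(2^h)$. For some $c_{\phi,d}>0$ and all large $n$,*
$$R_n^*(\phi,C,d)\ge c_{\phi,d}\,(\log n)^{-6}\,\Phi_n\big(\phi,\tfrac1{d+2}\big).$$

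The growth condition in (b) only excludes dimensions that allow far more near-optimal nodes than a level contains. With $d_0=d$, the same algorithm attains all the following rates.

| $\phi(h)$ | Regret of CBS |
|---|---|
| $\rho^h$, or $\exp(-h^\gamma)$ with $0<\gamma<1$ | $\widetilde O\big(n^{1-1/(d+2)}\big)$ |
| $(h+1)^{-p}$ | $\widetilde O\big(n^{1-1/(d+2+3/p)}\big)$ |
| $1/\ln(h+e)$ | $O(n/\log n)$ |

**Comparison with VHCT.** For $\phi(h)=2/h$, Li et al. (2021, Theorem 4.2) state the exponent $(2d+2)/(2d+3)$, using the same count $N_h$. Theorem 4.1 gives the minimax exponent $(d+4)/(d+5)$. To match their normalization, place the instances for $2/(h+4)$ inside one level-4 node and set $f=1/4$ elsewhere.

Our exponent is smaller for $d>2$. For $d<2$, no algorithm attains theirs with Bernoulli rewards. The discrepancy arises because their proof counts nodes within $3\phi(h)$ of the optimum. That count includes all level-$h$ descendants of $P^*_{\lceil h/3\rceil}$, so it is always exponential in $h$.

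### 4.2 Unknown Dimension

Theorem 4.1(a) also applies when $d\ne d_0$. For geometric $\phi$ and $d=1/\alpha$, the exponents $1-\kappa$ are Hadiji's admissible exponents for $\alpha$-Hölder functions. They have the following counterpart for polynomial smoothness.

**Theorem 4.2 (Optimal Trade-off).** *Let $p>0$, $\phi(h)=(h+1)^{-p}/4$, $d\ge0$ and $C\ge5\cdot6^{\max\{d,d_0\}}$. Suppose an algorithm satisfies $R_n\le n^{o(1)}\Phi_n(\psi,\beta)$ uniformly over convex profiles $\psi$ and $f\in\mathcal F(\psi,C,d_0)$. Then*
$$\sup_{f\in\mathcal F(\phi,C,d)}R_n\ \ge\ n^{\,1-\frac1{1/\kappa+3/p}-o(1)}.$$

CBS$(\beta)$ satisfies the hypothesis and attains this exponent for all $p$ and $d$ simultaneously.

### 4.3 Arbitrary Local Smoothness

For fixed $C$ and $d$, define the *price* of an algorithm as
$$\sup_\phi\ \sup_{f\in\mathcal F(\phi,C,d)}\frac{R_n}{R_n^*(\phi,C,d)},$$
where $\phi$ ranges over all profiles with $\phi(0)=1/2$, convex or not.

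**Theorem 4.3 (Dichotomy).**

*(a) If $d=0$, there is an anytime algorithm, given only $C$, whose price is $\widetilde O(1)$.*

*(b) If $d>0$, there is $\zeta>0$ such that every algorithm has price at least $n^\zeta$ for all large $n$.*

Thus Theorem 4.1 needs some shape condition on $\phi$ exactly when $d>0$. The three theorems are proved in Appendices C, D and E.

## 5 Conclusions

Once the near-optimality dimension is given, knowing the smoothness function saves only logarithmic factors. This holds for log-convex profiles in every non-vacuous dimension, and for all profiles in dimension zero. It fails for general profiles in every positive dimension.

Our results have limitations. The logarithmic factors are not optimized, and Theorem 4.2 is proved only for polynomial profiles. CBS also uses Hoeffding intervals, so combining it with the variance adaptivity of VHCT remains open.

## Appendix A: Proof of the General Regret Bound in Theorem 3.1

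Fix an epoch $m$. It has at most $\ell$ stages, and $|\mathcal H|\le\ell$. In every run, $\eta\le\varepsilon\le1$ and
$$W=\big\lfloor B(H)^2/(sH^3)\big\rfloor\in[1,m].$$
Since $\beta\le1/2$, the width $W$ is nonincreasing in both $s$ and $H$.

Each node is pulled at most $\lceil\ell/\eta^2\rceil$ times in a run. So the run lasts at most $2WH\lceil\ell/\eta^2\rceil\le4\ell s$ rounds, and the epoch lasts between $\ell^2m$ and $10\ell^2m$ rounds.

Let $\mathcal E$ be the event that $U_P-\omega_P\le f(x_P)\le U_P$ after every pull of every run in the epoch. By the Azuma–Hoeffding inequality, each of the at most $8\ell^2m$ possible intervals fails with probability at most $2e^{-\ell/2}=2m^{-3}$. Thus $\mathcal E^c$ contributes $O(1)$ to the expected regret of the epoch.

We now work on $\mathcal E$. Every finite output of Beam is then the value of a certificate of depth $H$ and width $W$. In particular, it is at most $f^*$.

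**Lemma A.1 (Cost of a Run).** *If the run $(s,H)$ has a target $(L,\theta)$, then its pulls satisfy*
$$\sum_t\big(\theta-f(x_t)\big)\le8\ell\,(L^2+\sqrt H)\,B(H)/H^2.$$

**Proof.** Consider a level-$j$ node with $\Delta=\theta-f(x_P)\in(0,1]$, pulled $T$ times in total. At all times, $\theta-U_P\ge\Delta-\omega_P$.

If $j\le L$, sampling stops once $\omega_P\le\max\{\eta,\Delta/(3L)\}$. This holds when $\omega_P^2\le\eta\Delta/(3L)$. Hence
$$T\Delta\le1+3\ell L/\eta\le4\ell L/\eta.$$

If $j>L$, sampling stops once $2\omega_P\le\Delta+(j-L)\eta$. This holds when $\omega_P^2\le\Delta(j-L)\eta$. Since $(j-L)\eta\le1$,
$$T\Delta\le\frac{2\ell}{(j-L)\eta}.$$

Sum over at most $2W$ nodes per level, using $\sum_{i\le H}1/i\le2\sqrt H$ and $W/\eta\le B(H)/H^2$. $\square$

Let $H^*$ be the least power of two that is at least $J+\log_2m$. Put
$$B^*=B(H^*),\qquad \varepsilon^*=\max\{\phi(J),\ 2M(H^*)^3/B^*\}.$$
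We will show that on $\mathcal E$ the regret of the epoch is
$$O\big(\ell^2m\,\varepsilon^*+\ell^3B^*\big).\tag{2}$$
If $(H^*)^3>m$, then $B^*>m$ and (2) is trivial. So assume $H^*\in\mathcal H$.

**Lemma A.2 (Progress of a Run).** *A run $(s,H^*)$ with $\varepsilon\ge\varepsilon^*$ returns a value of at least $f^*-5\varepsilon$.*

**Proof.** Here $\varepsilon\ge\phi(J)$ and $W=\lfloor B^*\varepsilon/(H^*)^3\rfloor\ge2M$. Let $j_0\le J$ be the first level with $\phi(j_0)\le2\varepsilon$. We claim that
$$\mathrm{tol}_j(U)\le\delta_{j-1}\qquad\text{whenever }1\le j\le j_0\text{ and }U\ge u(j).\tag{3}$$

Convexity gives
$$\delta_{j-1}\ge\big(u(L)-u(j-1)\big)/L\qquad\text{for all }L\ge j.\tag{4}$$
Taking $L=J$ shows that $\delta_{j-1}\ge\varepsilon/J\ge\eta$ for all $j\le j_0$. Now consider a target $(L,\theta)$ with $\theta$ finite.

- Suppose $L\ge J$. Then $L\ge j$ and $\phi(L)\le\phi(j-1)/2$. By (4),
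$$\delta_{j-1}\ge\frac{\phi(j-1)}{2L}\ge\frac{\theta-U}{2L}.$$
- Suppose $L<J$. Then $\theta$ came from a run $(s',L)$ with $s'\le s$ and $L<H^*$. The width of that run is at least $W>N_L$, so $\theta<u(L)$ by (1). If $j\le L$, then (4) gives $(\theta-U)/(2L)\le\delta_{j-1}$. If $j>L$, then $U\ge u(j)\ge u(L)+(j-L)\eta$, so this target contributes a negative term to the tolerance.

This proves (3).

Suppose a node on level $j\le j_0$ finishes with $U_P\ge u(j)$. By (3) and the stopping rule,
$$f(x_P)\ge U_P-\delta_{j-1}\ge u(j-1),$$
so its parent is near-optimal. There are at most $2N_{j-1}\le W$ such nodes, and all are therefore kept. If $P_j^*$ is tested, it is one of them by (GLS). By induction, $P^*_{j_0}\in S_{j_0}$.

Every tested descendant of $P^*_{j_0}$ has $U_P\ge f^*-2\varepsilon$. If one is discarded during the next $\log_2m$ levels, then the $W$ nodes kept on that level satisfy the same inequality. If none is discarded, their number reaches $m\ge W$, so they fill the beam.

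In either case, some level $j\le H^*$ has $|S_j|=W$ and $U_P\ge f^*-2\varepsilon$ throughout $S_j$. The tolerance of these nodes is at most $2\varepsilon+H^*\eta=3\varepsilon$. Hence $U_P-\omega_P\ge f^*-5\varepsilon$ for all of them. $\square$

**Main proof.** For $s=1,2,4,\dots,2m$, let $a_s=2\max\{\varepsilon^*,B^*/s\}$. If $a_s\le1$, there is a stage $s'\le s/2$ with $\varepsilon^*\le B^*/s'\le a_s$. Indeed, take the largest power of two $s'\le s/2$ with $B^*/s'\ge\varepsilon^*$. By Lemma A.2, $\theta_{H^*}\ge f^*-5a_s$ after that stage.

Apply Lemma A.1 to any run $(s,H)$, with the target $(\min\{H,H^*\},\theta_{H^*})$. We have $B(H)\le B^*$ for $H\le H^*$, and $B(H)\le B^*(H/H^*)^{3/2}$ otherwise. In both cases the bound of the lemma is at most $16\ell B^*$. The regret of the run is therefore at most
$$20\ell s\,a_s+16\ell B^*.$$
This also holds when $a_s>1$, because the run lasts at most $4\ell s$ rounds. Likewise, each pull in Step 3 costs at most $5a_{2m}$. Summing over the epoch gives (2).

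At most $O(\log n)$ epochs start by round $n$. Their values of $\ell^2m$ sum to $O(n)$, and each has $H^*\lesssim J\log n$. Finally,
$$B^*=m^{1-\beta}(H^*)^{3\beta},\qquad m\varepsilon^*\le m\phi(J)+2Mm^\beta(H^*)^{3(1-\beta)}.$$
Summing (2) over these epochs proves the theorem. $\square$

## Appendix B: Notations and Useful Lemmas

All lower bounds use Bernoulli rewards with means in $[1/4,3/4]$. In this range, $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$.

Let $f_y$ be a random objective and $f_0$ a fixed reference objective. Under $f_0$, the pulls are independent of $y$. Consider an event determined by $y$ and the pulls up to a stopping time. By the chain rule and Pinsker's inequality, its probabilities under $f_y$ and $f_0$ differ by at most
$$\sqrt{8I/3},\qquad I=\mathbb E_0\sum_t\big(f_y(x_t)-f_0(x_t)\big)^2,\tag{5}$$
where the sum runs over the rewards seen before the event is decided.

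**Lemma B.1.** *Let $E_y$ be a random set that contains each fixed point with probability at most $1/2$. Suppose $I\le1/50$ for the first $T-1$ rounds. Then under $f_y$, averaged over $y$, the expected number of the first $T$ pulls outside $E_y$ is at least $T/4$.*

**Proof.** Under $f_0$, each pull misses $E_y$ with probability at least $1/2$. Apply (5), noting that $\sqrt{8/150}<1/4$. $\square$

**Staircase objectives.** Let $|x\wedge y|$ be the level of the deepest node containing both $x$ and $y$, with $|y\wedge y|=\infty$. Put $b=\lceil\log_2(8n)\rceil$.

Fix a node $Q$ on level $a$, a number of blocks $m\ge1$, and an integer $1\le k\le b$. Let $a_q=a+(q-1)b$. Define $\iota(i)=a_q+k-1$ if $a_q\le i<a_q+k$ for some $q\le m$, and $\iota(i)=i$ otherwise. For $y$ uniform on $Q$, let
$$f_y(x)=A-\phi\big(\iota(|x\wedge y|)\big),$$
where $\phi(\infty)=0$, and $A=3/4$ unless stated otherwise.

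This objective satisfies (GLS), and
$$N_h=2^{h-a_q}\ \text{ if }a_q\le h<a_q+k\text{ for some }q\le m,\qquad N_h=1\ \text{ otherwise}.\tag{6}$$
Let $Q_q$ be the level-$a_q$ node containing $y$. Define
$$I_q=\sum_{s=k}^{b-1}2^{-s}\big(\phi(a_q+k-1)-\phi(a_q+s)\big)^2,\qquad T_q=\min\Big\{n,\Big\lceil\frac1{20I_q}\Big\rceil\Big\}.$$
For convex $\phi$, the identity $\sum_{i\ge1}i^22^{-i}=6$ gives
$$I_q\le12\cdot2^{-k}\delta_a^2.\tag{7}$$

**Lemma B.2.** *Suppose the objective equals $f_y$ on $Q\setminus Q_{m+1}$ and does not depend on $y$ outside $Q$. Let $Z$ be the number of pulls in $Q$ before the first pull in $Q_{m+1}$, with $Z=\infty$ if there is no such pull within $n$ rounds. Then*
$$\mathbb P\Big(Z\ge\tfrac14\sum_{q=1}^mT_q\Big)\ge\tfrac13.$$

**Proof.** Call block $q$ *fast* if one of the first $T_q$ pulls in $Q_q$ lies in $Q_{q+1}$. Condition on $Q_q$. The objective is then fixed outside $Q_q$, and $y$ is uniform on $Q_q$.

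Let the reference agree with the objective outside $Q_q$ and equal the constant $A-\phi(a_q+k-1)$ on $Q_q$. Under the reference, the block is fast with probability at most $T_q2^{-b}\le1/8$.

Whether the block is fast is decided after at most $T_q-1$ rewards from $Q_q$, and before any reward from $Q_{q+1}$. So (5) applies with $I\le(T_q-1)I_q\le1/20$. The block is therefore fast with probability at most $1/8+\sqrt{2/15}<1/2$.

Let $X$ be the sum of $T_q$ over the blocks that are not fast. Then $X\le\sum_qT_q$ and $\mathbb EX\ge\frac12\sum_qT_q$. Hence $X\ge\frac14\sum_qT_q$ with probability at least $1/3$. Since the sets $Q_q\setminus Q_{q+1}$ are disjoint, $Z\ge X$. $\square$

## Appendix C: Proof of Theorem 4.1

**Part (a).** Fix $H$ and let $z=H^3/n$. We may assume $z\le1$. Put $\varepsilon=\max\{\phi(H),z^\kappa\}$, and let $J\le H$ be the least positive level with $\phi(J)\le\varepsilon$. Then $M\le C\varepsilon^{-d}\le Cz^{-\kappa d}$. By the definition of $\kappa$, we have $z^\beta\le z^\kappa$ and $Mz^{1-\beta}\le Cz^\kappa$. Apply Theorem 3.1.

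**Part (b).** Constants may depend on $\phi$ and $d$. Let $H$ be the largest integer with $\phi(H)\ge(H^3/n)^{1/(d+2)}$, and call the right-hand side $\varepsilon$. By maximality, $\phi(H+1)\le3\varepsilon$. By log-convexity, $\phi(H)/\phi(H+1)$ is bounded. Thus
$$\phi(H)\asymp\varepsilon,\qquad \Phi_n\big(\phi,\tfrac1{d+2}\big)\le6n\varepsilon,\qquad \varepsilon^{-d-2}H^3=n.$$
It suffices to prove $R_n^*\gtrsim n\varepsilon/b^6$.

*Case $H\ge b^2$.* Take
$$m=\lfloor H/b^2\rfloor,\qquad a=H-mb\ge H/2,\qquad k=1+\lfloor d\log_2(1/\phi(a))\rfloor\le b.$$
By (6), $f_y\in\mathcal F(\phi,1,d)$.

The numbers $\lambda_h=\ln(\phi(h)/\phi(h+1))$ are nonincreasing, and $\sum_{h<H}\lambda_h\le\ln(1/\varepsilon)\le b/2$. So $\lambda_a\le b/H$. This gives $\phi(a)\le e\,\phi(H)$ and $\delta_a\lesssim b\varepsilon/H$. By (7),
$$\sum_qT_q\gtrsim\min\{n,\ m\,\varepsilon^{-d-2}H^2/b^2\}\gtrsim n/b^4.$$
Each pull outside $Q_{m+1}$ costs at least $\phi(H)$, so Lemma B.2 gives the claim.

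*Case $H<b^2$.* Take
$$m=1,\qquad k=1+\min\{H,\lfloor d\log_2(1/\phi(H))\rfloor\},\qquad a=H+1-k.$$
The concave function $d\log_2(1/\phi(h))$ is at least $h-a$ at both ends of $[a,H]$, and hence throughout. So $f_y\in\mathcal F(\phi,1,d)$ by (6). The growth condition gives $2^k\gtrsim\varepsilon^{-d}$.

Let $f_0$ equal $A-\phi(H)$ on $Q$ and $f_y$ elsewhere. Let $E_y$ be the level-$(H+1)$ node containing $y$. Each round adds at most $2^{-k}\phi(H)^2$ to $I$. Lemma B.1 therefore applies with some $T\le n$ satisfying $T\gtrsim\varepsilon^{-d-2}\ge n/b^6$. Each pull outside $E_y$ costs at least $\phi(H)$. $\square$

## Appendix D: Proof of Theorem 4.2

We construct two objectives that share a visible peak and a slightly lower staircase. In the first, the staircase stops. In the second, it continues above the peak. Constants may depend on $p,d,d_0$, and $n$ is large.

### D.1 The Construction

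Let $d_1=\max\{d,d_0\}$ and $\chi_0=\kappa/(p+3\kappa)$. For a constant $\chi$ close to $\chi_0$, set
$$H=\lfloor n^\chi\rfloor,\qquad\varepsilon=\phi(H),\qquad z=H^3/n.$$
At $\chi=\chi_0$ we have $\varepsilon\asymp z^\kappa$, and $n\varepsilon$ has the exponent claimed in the theorem.

Use the staircase with $A=1/2$ and
$$m=\lfloor H/b^3\rfloor,\qquad a=H-mb,\qquad k=1+\lfloor d_1\log_2(1/\phi(a))\rfloor.$$
Here $k\le b$ because $\kappa d_1<1$. Put
$$v=\tfrac12-\phi,\qquad\sigma=v(a+k-1)-v(a-1),\qquad\bar\delta=\delta_{H+2mb}.$$
Since $\delta_{a-1}/\bar\delta=1+O(b^{-2})$, we have $\sigma\le k\delta_{a-1}\le(k+1)\bar\delta$.

Define concave increasing sequences $u_0,u_1$ as follows.

- If $d>d_0$, let $u_1=v$. Let $u_0=v+\sigma$ up to level $H+mb$, after which each increment is half the previous one.
- If $d\le d_0$, let $u_0=v+\sigma$. Let $u_1=v$ up to level $H$, and continue with increments $\delta_H$ until it first exceeds $1/2+\varepsilon$. After that, each increment is half the previous one.

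Let $f_i^*=u_i(\infty)$, and define the convex profiles $\phi_i=f_i^*-u_i$. Since $\delta_H\asymp\varepsilon/H$ and $mb\gg k$, both cases satisfy:

1. $u_0\le u_1+\sigma$, and $\phi_1(h)\le3\phi(\min\{h,a\})$ for all $h$.
2. $f_0^*-v(H)\gtrsim\varepsilon/b^2$ and $f_1^*-f_0^*\gtrsim\varepsilon$.
3. If $h\ge1$ and $u_1(h)\le f_0^*$, then $u_1(h)-u_1(h-1)\ge\bar\delta$.

Fix a point $x^0$ in the sibling of $Q$. Outside $Q$, set $g_0(x)=g_1(x)=u_0(|x\wedge x^0|)$. On $Q$, set
$$g_1(x)=u_1\big(\iota(|x\wedge y|)\big),\qquad g_0(x)=\min\{g_1(x),v(H)\}.$$

**The objective $g_0$ belongs to $\mathcal F(\phi_0,2,0)$.** Its maximizer is $x^0$. Condition (GLS) holds because $g_0\ge v(a+k-1)=u_0(a-1)$ on $Q$.

Consider a level-$h$ node containing neither $x^0$ nor $y$. If it is outside $Q$, its value is $u_0(i)$ for some $i<h$. If it is inside $Q$, its value is at most
$$v(i+k-1)\le v(i)+\sigma=u_0(i)$$
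for some $i<h$ in $[a,H]$. So it is not near-optimal, and $N_h\le2$.

**The objective $g_1$ belongs to $\mathcal F(\phi_1,C,d_1)$.** Its maximizer is $y$. Condition (GLS) holds because $\iota(i)\ge i$ and $u_0\ge u_1$ on $[0,a]$. At most $2^{k-1}$ near-optimal level-$h$ nodes meet $Q$, and only one does if $h<a$.

A near-optimal node disjoint from $Q$ can exist only if $u_1(h)\le f_0^*$. It either contains $x^0$ or has a value $u_0(h-s)\ge u_1(h)$. In the latter case, property 1 and concavity give
$$s\le s_h:=\frac{\sigma}{u_1(h)-u_1(h-1)}.$$
There are thus at most $2^{s_h}$ near-optimal nodes disjoint from $Q$.

For $h\ge a$, property 3 gives $s_h\le k+1$ whenever such a node exists. So $N_h\le5\phi(a)^{-d_1}$.

For $1\le h<a$, put $\xi=\phi(a)/\phi(h)\le1$. Log-convexity gives $s_h\le k\delta_{a-1}/\delta_{h-1}\le k\xi$. Using $\xi^{-\xi}\le2$,
$$2^{s_h}\le\big(2\phi(a)^{-d_1}\big)^\xi\le2^{1+d_1}\phi(h)^{-d_1}.$$
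In both ranges, property 1 now gives $N_h\le5\cdot6^{d_1}\phi_1(h)^{-d_1}$.

### D.2 Main Proof

The two objectives agree outside $Q_{m+1}$, so $Z$ has the same law under both. By (7),
$$\sum_qT_q\gtrsim\min\{n,\ \varepsilon^{-d_1-2}H^3/b^3\}.$$
By Lemma B.2, one of the events $\{\frac14\sum_qT_q\le Z<\infty\}$ and $\{Z=\infty\}$ has probability at least $1/6$. By property 2, for some $y$,
$$R_n(g_0)\gtrsim n\,b^{-5}\min\{\varepsilon,\ z\varepsilon^{-d_1-1}\}\qquad\text{or}\qquad R_n(g_1)\gtrsim n\varepsilon.\tag{8}$$

*Case $d>d_0$.* Here $\phi_1=\phi$, $\kappa<\beta$ and $1-\kappa(d+1)=\beta$. Since $\phi_0(2H)$ is exponentially small in $H$, the hypothesis gives $R_n(g_0)\le n^{1+o(1)}z^\beta$. For $\chi$ slightly above $\chi_0$, both $\varepsilon$ and $z\varepsilon^{-d-1}$ exceed $z^\beta$ by a power of $n$. So the second alternative in (8) holds. Let $\chi\downarrow\chi_0$.

*Case $d\le d_0$.* Here $\phi_0=\phi$ and $\kappa=\beta$. The profile $\phi_1$ is exponentially small at a level of order $H$, so the hypothesis gives $R_n(g_1)\le n^{1+o(1)}z^\beta$. For $\chi$ slightly below $\chi_0$, $\varepsilon$ exceeds $z^\beta$ by a power of $n$. So the first alternative in (8) holds. Let $\chi\uparrow\chi_0$, noting that $z\varepsilon^{-d_0-1}\asymp\varepsilon$ at $\chi_0$. $\square$

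## Appendix E: Proof of Theorem 4.3

For part (a), constants may depend on $C$ but not on $\phi$. Define
$$K_j=\Big(\sum_{s\ge1}2^{-s}\big(\phi(j)-\phi(j+s)\big)^2\Big)^{-1}\ge\phi(j)^{-2},\qquad A_j=K_0+\dots+K_j.$$
Let $H$ be the first index with $A_H>n$, and put
$$\Psi=\sqrt n+n\phi(H)+\sum_{j<H}\phi(j)K_j.$$
We show that $\Psi=\widetilde O(R_n^*)$, and that an algorithm given only $C$ and $n$ has regret $\widetilde O(\Psi)$. Since $R_n^*$ is nondecreasing in $n$, restarting with horizons $1,2,4,\dots$ then proves (a).

### E.1 Lower Bound for $d=0$

Use staircases with $k=1$. By (6), they belong to $\mathcal F(\phi,1,0)$.

Take $Q$ on level $j$ and a reference equal to $A-\phi(j)$ on $Q$. Let $E_y$ be the child of $Q$ containing $y$. Each round adds at most $1/K_j$ to $I$, so Lemma B.1 gives
$$R_n^*\gtrsim\phi(j)\min\{n,K_j\}.\tag{9}$$

Next choose $j$ with $\phi(j)\ge1/(2\sqrt n)>\phi(j+1)$, and lower the single value $\phi(j)$ to $1/(2\sqrt n)$. The staircases of the modified profile still belong to $\mathcal F(\phi,1,0)$. The argument for (9) then gives $R_n^*\gtrsim\sqrt n$.

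For $j\ge b$, choose the residue class modulo $b$ that carries the largest share of $A_{j-b}$. Use its members in $[0,j-b]$ as the levels $a_1,\dots,a_m$. Since $I_q\le1/K_{a_q}$ and $a_{m+1}\le j$, Lemma B.2 gives
$$R_n^*\gtrsim\phi(j)\min\{n,A_{j-b}/b\}.$$
Applying (9) to the at most $b$ remaining indices, we obtain $\phi(j)\min\{n,A_j\}\lesssim bR_n^*$ for every $j$. Therefore
$$n\phi(H)\lesssim bR_n^*,\qquad \sum_{j<H}\phi(j)K_j\lesssim bR_n^*\sum_{j<H}\frac{K_j}{A_j}\lesssim b^2R_n^*.$$
Hence $\Psi=\widetilde O(R_n^*)$.

### E.2 Algorithm for $d=0$

We may assume that $C$ is an integer and $n\ge2$. Let $g=\lfloor\log_2C\rfloor+1$ and $\omega_T=\sqrt{32\ln n/T}$.

Around an average of $T$ rewards, place the centered interval of length $\omega_T$. We work on the event that every average used is within $\omega_T/4$ of the average of $f$ over the same pulls. By Azuma–Hoeffding and a union bound, this event fails with probability $O(n^{-2})$.

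The algorithm is a form of successive elimination (Even-Dar et al., 2006). Start with $S_0=\{\mathcal X\}$. In phase $j\ge1$, the *candidates* are the children of the nodes in $S_{j-1}$. The *arms* are their descendants on level $j+g$, of which there are at most $4C^2$.

Active arms are pulled in round-robin cycles, all following the same schedule of *passes* $(i,s)$, for $i=0,1,\dots$ and $s=0,\dots,i$. In pass $(i,s)$, each of an arm's $2^s$ descendants on level $j+g+s$ has its representative pulled $2^{i-s}$ times. Two rules apply, with a missing order statistic read as $-\infty$.

1. After each cycle, form an interval for each active arm from all its rewards in this phase. Let $\theta$ be the running maximum, within the phase, of the $(C+1)$-th largest lower endpoint. Reject and deactivate every arm whose upper endpoint is at most $\theta$.
2. After each pass, form an interval for each descendant from its rewards in that pass. Reject an arm if the upper endpoints of all its descendants are at most the $(C+1)$-th largest lower endpoint in the pass. This rule does not deactivate the arm.

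A candidate is rejected when all its arms are. The phase ends as soon as at most $C$ candidates remain, and these form $S_j$. Let $t_j$ be its length.

**The optimum survives.** If $C+1$ nodes on level $h$ have supremum at least $\theta$, then $\theta<u(h)$, as in (1). By (GLS), neither rule rejects $P^*_{j+g}$.

**Regret of a phase.** After $T$ cycles, $\theta\ge u(j)-\omega_T$. Indeed, either all $2^g>C$ arms inside $P_j^*$ were pulled in the last cycle, or one was deactivated earlier, which required $\theta\ge u(j)$. An arm that remains active therefore has average value at least $u(j)-2\omega_T$. Summing over arms, the phase costs at most
$$t_j\phi(j)+\widetilde O(\sqrt{t_j}).\tag{10}$$

**Phases $j<H$.** Here $K_j\le n$, so the terms with $s>\log_2(2n)$ make up at most half of $1/K_j$. Take the largest remaining term, and increase its index to $g$ if necessary. This gives $s\ge g$ with
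$$2^s/\big(\phi(j)-\phi(j+s)\big)^2=\widetilde O(K_j).$$
Within $\widetilde O(K_j)$ rounds, the phase ends or completes a pass $(i,s)$ whose interval length $\omega$ satisfies $2\omega\le\phi(j)-\phi(j+s)$.

In that pass, the $2^g$ descendants of $P^*_{j+s}$ have lower endpoints at least $u(j+s)-\omega$. Inside a candidate that is not near-optimal, all upper endpoints are below $u(j)+\omega$. Every such candidate is therefore rejected, and the phase ends. Thus $t_j=\widetilde O(K_j)$. Since $\sqrt{K_j}\le\phi(j)K_j$, the cost (10) is $\widetilde O(\phi(j)K_j)$.

**Phases $j\ge H$.** The first terms in (10) sum to at most $n\phi(H)$. For the second terms, split the phases after $H$ into consecutive groups of $g$.

In a completed group $j+1,\dots,j+g$, some candidate inside $P_j^*$ is rejected, because $2^g>C$. The rejection involves an upper endpoint that is at most $f^*$ and at least $u(j)+\omega_T/4$. So $\omega_T\le4\phi(H)$, and the group has length $t\ge\phi(H)^{-2}$. Hence $\sqrt t\le t\phi(H)$.

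The completed groups thus contribute $\widetilde O(n\phi(H))$. Phase $H$ and the unfinished group contribute $\widetilde O(\sqrt n)$. The total regret is $\widetilde O(\Psi)$, which proves (a).

### E.3 Impossibility for $d>0$

Constants may depend on $d$. Since $d>0$, we can choose $\chi$ with
$$\frac{d+1}{(d+2)(2d+1)}<\chi<\frac1{2d+2}.$$
Let $\phi_0(h)=2^{-h/d}/2$. Choose a level $L$ with $\varepsilon:=\phi_0(L)/2\asymp n^{-\chi}$. Let $\phi_1$ agree with $\phi_0$ except on $L\le h<2L$, where it decreases strictly inside $(2\varepsilon-1/n,\,2\varepsilon)$. Since $\phi_0(2L)=8\varepsilon^2$, this is a profile for large $n$.

The MOSS algorithm has regret $O(\sqrt{Kn})$ on $K$ arms with rewards in $[0,1]$ (Audibert and Bubeck, 2009). Running it on the representatives of level $h$ gives $R_n^*(\phi,C,d)\lesssim n\phi(h)+\sqrt{2^hn}$. Optimizing $h$ for $\phi_0$, and taking $h=2L$ for $\phi_1$, we get
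$$R_n^*(\phi_0,C,d)\lesssim n^{\frac{d+1}{d+2}},\qquad R_n^*(\phi_1,C,d)\lesssim n\varepsilon^2+\sqrt n\,\varepsilon^{-d}.\tag{11}$$

Let $f_0$ equal $1/2+\varepsilon$ on one level-$L$ node $P$, and $1/2$ elsewhere. Since $2^h\le\phi_0(h)^{-d}$, we have $f_0\in\mathcal F(\phi_0,1,d)$.

There are $K\asymp\varepsilon^{-2d}$ level-$2L$ nodes $E$ outside $P$. For each, let $f_E$ equal $1/2+2\varepsilon$ on $E$, equal $1/2+1/n$ on the rest of its level-$L$ ancestor, and equal $f_0$ elsewhere. Then $f_E$ satisfies (GLS) for $\phi_1$.

For $L\le h<2L$, its near-optimal nodes lie in $P$ or in that ancestor, so
$$N_h\le2^{h-L+1}\le2^L\le\phi_1(h)^{-d}.$$
On the other levels, $N_h\le2^h$ suffices. Thus $f_E\in\mathcal F(\phi_1,1,d)$.

Let $V$ be the expected number of pulls outside $P$ under $f_0$. If $V>K/(400\varepsilon^2)$, then
$$R_n(f_0)=\varepsilon V\gtrsim\varepsilon^{-2d-1}.$$
Otherwise, take $E$ uniformly at random. Then $I\le4\varepsilon^2V/K+1/n\le1/50$, and Lemma B.1 gives $R_n(f_E)\ge n\varepsilon/4$ for some $E$.

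By the choice of $\chi$, either lower bound exceeds the corresponding bound in (11) by a fixed power of $n$. This proves (b). $\square$
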